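# ON THE DUALITY GAP IN SECOND ORDER SYMMETRIC DUAL PROGRAMS WITH INTEGER VARIABLES UNDER THE SQUARE ROOTS

Claude

*Autonomous unpublished manuscript*

Wolfe type nondifferentiable second order minimax mixed integer programs are studied when the integer variables, which range over finite sets, also enter the square root terms. Symmetric duality and the zero value of self dual programs can then fail, even for kernels separable in both groups of integer variables. Allowing extra continuous variables, we determine exactly when this happens. For such kernels and for quadratic forms without integer-continuous cross terms, two bounds on the gap are proved with best possible constants, and the worst case gap is found to within an absolute factor. For $k$ binary variables on each side and Euclidean norms, it is exactly $0.20466\ldots\sqrt{k}$.

**Key Words:** Symmetric Duality; η-Bonvexity; Minimax; Mixed Integer Programming; Duality Gap; Self Duality

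## 1. INTRODUCTION

Symmetric duality began with the quadratic programs of Dorn [6] and the convex-concave programs of Dantzig *et al.* [4]. Chandra and Husain [3] added the nondifferentiable terms $(x^TBx)^{1/2}$ and $(y^TCy)^{1/2}$. Balas [2] restricted some variables to arbitrary sets and obtained a minimax duality theorem for additively separable kernels. His model was carried over to second order programs by Gulati and Ahmad [8] and to nondifferentiable programs by Gulati *et al.* [9]. Ahmad and Husain [1] combined these extensions under η-bonvexity. A later variant is due to Tripathy and Devi [12].

In the continuous model of [1], every variable stands under a square root. In the mixed integer model, the integer variables have been taken out of the roots. We ask whether they can be put back, and at what cost. The roots contain no term joining the integer variables of one side to those of the other, so one might expect separability of the kernel to remain sufficient. We know of no earlier estimate of the gap in this situation.

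We assume separability on both sides, which is more than [1] requires. Section 3 shows that, with extra continuous variables, every matrix game on the integer points distinguished by the roots still occurs, up to a positive factor. Section 4 treats forms without integer-continuous cross terms. It proves a linear bound on the gap with the sharp constant $0.20466\ldots$, a product bound with the sharp constant $2/(3\sqrt3)$, and an estimate of the worst case gap to within a factor 48. Section 5 deals with self duality.

Alternating sums along cycles, used in Lemma 1, go back to Diliberto and Straus [5]. The construction of a kernel from finitely many prescribed saddle points is in the spirit of convex-concave interpolation (see Krivchenko *et al.* [10]).

## 2. NOTATIONS AND PREREQUISITES

Write $x=(x^1,x^2)$ and $y=(y^1,y^2)$, where $x^1\in U$, $y^1\in V$, and $U,V$ are nonempty finite sets of integer vectors. The symmetric positive semidefinite matrices $B=(B_{ij})$ and $C=(C_{ij})$, $i,j=1,2$, act on the whole vectors $x$ and $y$. The vectors $Bz$ and $Cw$ are partitioned in the same way. Put

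$$N(\alpha,s)=\sqrt{\alpha^2+s^2},\qquad e(s)=\sqrt{1+s^2}-s,\qquad \tau(\theta)=\frac{\theta}{\sqrt{1-\theta^2}},$$

$$\gamma=\max_{m\ge0}\,[e(m)-e(2m)]=0.20466\ldots,\qquad \kappa=\frac{2}{3\sqrt3}.$$

The choice $m=1/2$ shows that $\gamma>1/5$.

A continuous convex-concave function on a product of nonempty closed convex sets has a saddle point if the sets are bounded, or if the function is strongly convex and strongly concave [11, Section 37].

*Definition 1* — A twice differentiable function $f$ is *η-bonvex* if, for all $x,u,r$,

$$f(x)-f(u)\ge\eta(x,u)^T[\nabla f(u)+\nabla^2f(u)r]-\tfrac12r^T\nabla^2f(u)r .$$

It is *η-boncave* if $-f$ is η-bonvex.

For a real matrix $M$ on $U\times V$, let $g=\max_a\min_bM(a,b)$ and $h=\min_b\max_aM(a,b)$. The *gap* of $M$ is $h-g\geq 0$. A *mixed difference* of $M$ is a number

$$\Delta=M(a,b)+M(a',b')-M(a,b')-M(a',b).$$

*Lemma 1* — (i) There is a cyclic sequence $(a_i,b_i)$, $i$ modulo $q$, such that

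$$q(h-g)\le\sum_i[M(a_i,b_i)-M(a_i,b_{i+1})].$$

(ii) If $|M(a,b)-k(a)-l(b)|\le\delta$ for all $a,b$, then $h-g\le2\delta$.

(iii) For each mixed difference $\Delta$, some matrix $M(a,b)+k(a)+l(b)$ has gap at least $|\Delta|/2$.

PROOF : Let $a_i$ maximize $M(\cdot,b_i)$ and let $b_{i+1}$ minimize $M(a_i,\cdot)$. Continue until a column repeats. On the resulting cycle $M(a_i,b_i)\ge h$ and $M(a_i,b_{i+1})\le g$, which gives (i). Terms $k(a)+l(b)$ cancel in the sum, so (ii) follows.

For (iii), choose $k,l$ on the two rows and columns concerned so that the four entries become $\Delta/4$ on the diagonal and $-\Delta/4$ off it. Take the remaining $k(a)$ very negative and the remaining $l(b)$ very positive. Every row then has an entry at most $-|\Delta|/4$, and every column has an entry at least $|\Delta|/4$. ∎

## 3. MINIMAX MIXED INTEGER SYMMETRIC DUALITY

In the following pair, $K$ and its derivatives are evaluated at $(x,y)$ in the primal and at $(u,v)$ in the dual.

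**Primal (EP):**

$$\operatorname{Max}_{x^1}\operatorname{Min}_{x^2,y,w,p}\ F=K+(x^TBx)^{1/2}-(y^1)^T(Cw)^1-(y^2)^T(K_{y^2}+K_{y^2y^2}p)-\tfrac12p^TK_{y^2y^2}p$$

subject to

$$K_{y^2}-(Cw)^2+K_{y^2y^2}p\le0,\quad w^TCw\le1,\quad x^2\ge0,\quad x^1\in U,\ y^1\in V .$$

**Dual (ED):**

$$\operatorname{Min}_{v^1}\operatorname{Max}_{u,v^2,z,r}\ G=K-(v^TCv)^{1/2}+(u^1)^T(Bz)^1-(u^2)^T(K_{x^2}+K_{x^2x^2}r)-\tfrac12r^TK_{x^2x^2}r$$

subject to

$$K_{x^2}+(Bz)^2+K_{x^2x^2}r\ge0,\quad z^TBz\le1,\quad v^2\ge0,\quad u^1\in U,\ v^1\in V .$$

*Remark* : If only the blocks $B_{22}$ and $C_{22}$ are nonzero, these are (SP) and (SD) of [1]. Without integer variables they are (WP) and (WD) of [1].

*Definition 2* — A kernel $K$, twice continuously differentiable in $(x^2,y^2)$, is *admissible* if:

(H1) $K(x,y)=k(x^1)+l(y^1)+Q(x^2,y^2)$.

(H2) Whenever $z^TBz\le1$ and $w^TCw\le1$, the function $K+x^TBz$ is $\eta_1$-bonvex in $x^2$ and $K-y^TCw$ is $\eta_2$-boncave in $y^2$. Here $\eta_1(x^2,u^2)+u^2\ge0$ for $x^2\ge0$, and $\eta_2(v^2,y^2)+y^2\ge0$ for $v^2\ge0$.

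(H3) For each $(a,b)\in U\times V$, the two continuous programs obtained by fixing $x^1=u^1=a$ and $y^1=v^1=b$ have feasible points with $F=G$.

Condition (H3) ensures that any gap is caused by the integer variables. A kernel that is a convex-concave quadratic in $(x^2,y^2)$ satisfies (H2), with $\eta_i(x,u)=x-u$.

From now on $\xi,\zeta\geq0$ denote the continuous variables $x^2,y^2$. Let $\varphi_a(\xi)=(x^TBx)^{1/2}$ at $x=(a,\xi)$, let $\psi_b(\zeta)=(y^TCy)^{1/2}$ at $y=(b,\zeta)$, and put

$$L_{ab}(\xi,\zeta)=K((a,\xi),(b,\zeta))+\varphi_a(\xi)-\psi_b(\zeta).$$

*Lemma 2* — Assume (H2). Then $K$ is convex in $x^2$ and concave in $y^2$. Moreover, (H3) holds if and only if every $L_{ab}$ has a saddle point on $\xi,\zeta\ge0$. In that case, if $M(a,b)$ is the saddle value, the optimal values of (EP) and (ED) are the numbers $g$ and $h$ of the matrix $M$.

PROOF : Scaling $r$ to infinity in Definition 1 shows that the Hessian is positive semidefinite. This proves the first assertion.

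Fix $a,b$ and a dual feasible point, and put $d=K_{x^2}+(Bz)^2+K_{x^2x^2}r\ge0$. For $x=(a,\xi)$ with $\xi\ge0$, we have $\eta_1^Td\ge-(u^2)^Td$. Bonvexity therefore gives

$$K(x,v)+x^TBz\ge G+(v^TCv)^{1/2}.$$

Since $x^TBz\le(x^TBx)^{1/2}$, we get $G\le L_{ab}(\xi,v^2)$ for all $\xi\ge0$. Likewise $F\ge L_{ab}(x^2,\zeta)$ for every primal feasible point and all $\zeta\ge0$. Hence feasible points with $F=G$ are optimal, and $(x^2,v^2)$ is a saddle point with that value.

Conversely, let $x=(a,\xi)$, $y=(b,\zeta)$ give a saddle point. The optimality condition in $\xi$ provides $z$ with

$$z^TBz\le1,\quad x^TBz=(x^TBx)^{1/2},\quad d=K_{x^2}+(Bz)^2\ge0,\quad \xi^Td=0 .$$

Then $(x,y,z,0)$ is dual feasible and $G=M(a,b)$. The primal is treated in the same way. ∎

*Remark* (Regularization) : Add $\epsilon(|\xi|^2-|\zeta|^2)$, $\epsilon>0$, to a convex-concave quadratic $Q$. Both Hessian blocks become nonsingular, and every $L_{ab}$ has a saddle point. If $L_{ab}$ already had a saddle point $(\bar\xi,\bar\zeta)$, its value changes by an amount between $-\epsilon|\bar\zeta|^2$ and $\epsilon|\bar\xi|^2$. Thus the gaps constructed below persist, with arbitrarily small loss, under the nonsingularity hypothesis (iv) of [1, Theorem 3].

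*Remark* : Hypothesis (v) of that theorem asks that some $\partial K_{y^2y^2}/\partial y_i$ be definite at the optimum. We omit it because, for a $C^3$ kernel, it contradicts (iv). Indeed, vary $y_i$ and adjust $p$ so that $K_{y^2}+K_{y^2y^2}p$ stays fixed. Feasibility is preserved, and

$$\partial F/\partial y_i=\tfrac12p^T(\partial K_{y^2y^2}/\partial y_i)\,p.$$

At a minimum this forces $p=0$. There $\partial p/\partial y_i$ is minus a unit vector, so $p\neq0$ at nearby points of the line. Hence $F$ is strictly monotone along the line, a contradiction.

*Definition 3* — Two points $a,a'\in U$ belong to the same *class* if $\varphi_a-\varphi_{a'}$ is constant on $\xi\ge0$. The classes of $V$ are defined through $\psi_b$.

In the model of [1] each set is a single class. If $B=I$ and $x^2$ is present, the classes of $U$ correspond to the different lengths $|a|$.

*Lemma 3* — There is a strongly convex quadratic $H$ such that the minimizers $\xi_a$ of $\varphi_a+H$ on $\xi\ge0$ are different for different classes.

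PROOF : If $B_{22}=0$, there is only one class.

Let $B_{22}$ have rank at least two. The zero set of each $\varphi_a$ is empty or affine of codimension at least two. So all the $\varphi_a$ are analytic on a connected, open, dense subset of the open orthant. This subset contains a point $\bar\xi$ at which different classes have different gradients. For $H=|\xi-\bar\xi|^2/(2\delta)$ we get $\xi_a=\bar\xi-\delta\nabla\varphi_a(\bar\xi)+o(\delta)$, so a small $\delta>0$ suffices.

Let $B_{22}$ have rank one. Then $\varphi_a(\xi)=N(q_a,d^T\xi-p_a)$ with $q_a\ge0$. Choose the sign of $d$ so that $J=\{d^T\xi:\xi\ge0\}$ is $R$ or $[0,\infty)$. For $\sigma<1$ close to 1, the coercive function $N(q_a,s-p_a)-\sigma s$ has a unique minimizer $s_a$ on $J$. It equals $p_a+q_a\tau(\sigma)$ if $q_a>0$, and is the point of $J$ nearest to $p_a$ if $q_a=0$. Since $\tau(\sigma)\to\infty$, these numbers are different for different classes once $\sigma$ is close enough to 1. For $H=-\sigma d^T\xi+\delta|\xi|^2$ we have $d^T\xi_a\to s_a$ as $\delta\downarrow0$. Again a small $\delta$ suffices. ∎

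By an *extension* we mean the addition of finitely many continuous variables, with $B$ and $C$ bordered by zeros. This does not alter the classes.

**Theorem 1** (*Universality*) — *Let $A$ be any real matrix on $U\times V$ whose entry $A_{ab}$ depends only on the classes of $a$ and $b$. In a suitable extension, for every small $\epsilon>0$, there is an admissible kernel, affine in $x^2$ and affine in $y^2$, for which $M=\epsilon A$.*

PROOF : Take $H,\xi_a$ from Lemma 3, and take $H',\zeta_b$ in the same way for the $\psi_b$. Let $i$ and $j$ run over the classes of $U$ and $V$. Adjoin $\lambda_i\ge0$ and free variables $\pi',\rho'$ to $x^2$. Adjoin $\mu_j\ge0$ and free variables $\pi,\rho$ to $y^2$. Each free variable stands for a difference of nonnegative ones. Define

$$\begin{aligned}Q={}&\pi^T\xi+\rho+\sum_i\lambda_i[H(\xi_i)-\pi^T\xi_i-\rho]\\&-\pi'^T\zeta-\rho'-\sum_j\mu_j[H'(\zeta_j)-\pi'^T\zeta_j-\rho']+\epsilon\sum_{i,j}\lambda_iA_{ij}\mu_j,\end{aligned}\qquad\dots(1)$$

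$$k(a)=-\varphi_a(\xi_a)-H(\xi_a),\qquad l(b)=\psi_b(\zeta_b)+H'(\zeta_b).\qquad\dots(2)$$

Given $(a,b)$, let $\lambda,\mu$ be the unit vectors of their classes, and set

$$\xi=\xi_a,\quad\pi=\nabla H(\xi_a),\quad\rho=H(\xi_a)-\pi^T\xi_a+\epsilon A_{ab},$$

$$\zeta=\zeta_b,\quad\pi'=\nabla H'(\zeta_b),\quad\rho'=H'(\zeta_b)-\pi'^T\zeta_b-\epsilon A_{ab}.$$

Fix $\zeta,\mu,\pi,\rho$ at these values. Then $L_{ab}$ does not depend on $\pi',\rho'$. It depends on $\xi$ through $\varphi_a(\xi)+\nabla H(\xi_a)^T\xi$, which is least at $\xi_a$ by the optimality condition for $\varphi_a+H$. The coefficient of $\lambda_i$ is

$$H(\xi_i)-H(\xi_a)-\nabla H(\xi_a)^T(\xi_i-\xi_a)+\epsilon(A_{ib}-A_{ab}).$$

This is zero for the class of $a$. By Lemma 3 it is positive for all other classes when $\epsilon$ is small. So the chosen point minimizes $L_{ab}$ in $(\xi,\lambda,\pi',\rho')$.

The same calculation with signs reversed shows that it maximizes $L_{ab}$ in $(\zeta,\mu,\pi,\rho)$. By (2), its value is $\epsilon A_{ab}$. Lemma 2 gives admissibility. ∎

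**Theorem 2** (*Symmetric duality*) — *The optimal values of (EP) and (ED) are equal for all admissible kernels in all extensions if and only if $U$ or $V$ is a single class.*

PROOF : If one of the sets is a single class, (H1) shows that $M(a,b)$ is a function of $a$ plus a function of $b$. The gap is then zero. Otherwise apply Theorem 1 to a matrix with entries $\pm1$ that has both signs in every row and every column. The gap is $2\epsilon$. ∎

## 4. THE WORST CASE DUALITY GAP

Throughout this section the dimensions are fixed and

$$B_{12}=0,\quad C_{12}=0,\quad B_{22}\ne0,\quad C_{22}\ne0 .\qquad\dots(3)$$

Put $\alpha(a)=(a^TB_{11}a)^{1/2}$ and $\beta(b)=(b^TC_{11}b)^{1/2}$. Let $\alpha_-,\alpha_+$ and $\beta_-,\beta_+$ be their least and greatest values on $U$ and $V$. Let $\Gamma$ be the supremum of $h-g$ over all admissible kernels.

Given an admissible kernel, select a saddle point of each $L_{ab}$. Let $X$ and $Y$ be the convex hulls of their first and second components. With $\|\xi\|=(\xi^TB_{22}\xi)^{1/2}$ and $\|\zeta\|=(\zeta^TC_{22}\zeta)^{1/2}$, define for all real $\alpha,\beta\ge0$

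$$S(\alpha,\beta)=\min_{\xi\in X}\max_{\zeta\in Y}\,[N(\alpha,\|\xi\|)+Q(\xi,\zeta)-N(\beta,\|\zeta\|)].$$

Saddle points exist by compactness, $S$ is continuous, and

$$M(a,b)=k(a)+l(b)+S(\alpha(a),\beta(b)).\qquad\dots(4)$$

The next lemma removes the kernel from the problem.

*Lemma 4* — For each cyclic sequence $(\alpha_i,\beta_i)$ of nonnegative pairs there are $s_i,t_i\ge0$ such that

$$\begin{aligned}\sum_i[S(\alpha_i,\beta_i)-S(\alpha_i,\beta_{i+1})]\le{}&\sum_i\Big[N\Big(\alpha_i,\frac{s_{i-1}+s_i}2\Big)-N(\alpha_i,s_i)\Big]\\&+\sum_i\Big[N\Big(\beta_i,\frac{t_{i-1}+t_i}2\Big)-N(\beta_i,t_i)\Big].\end{aligned}\qquad\dots(5)$$

PROOF : Let $\xi_i$ be the first component of a saddle point for $(\alpha_i,\beta_{i+1})$. Let $\zeta_i$ be the second component of a saddle point for $(\alpha_i,\beta_i)$. Put $s_i=\|\xi_i\|$ and $t_i=\|\zeta_i\|$.

Test $\zeta_i$ against $(\xi_{i-1}+\xi_i)/2$, and $\xi_i$ against $(\zeta_i+\zeta_{i+1})/2$. The triangle inequality and the convexity-concavity of $Q$ give

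$$S(\alpha_i,\beta_i)\le N\Big(\alpha_i,\frac{s_{i-1}+s_i}2\Big)+\frac{Q(\xi_{i-1},\zeta_i)+Q(\xi_i,\zeta_i)}2-N(\beta_i,t_i),$$

$$S(\alpha_i,\beta_{i+1})\ge N(\alpha_i,s_i)+\frac{Q(\xi_i,\zeta_i)+Q(\xi_i,\zeta_{i+1})}2-N\Big(\beta_{i+1},\frac{t_i+t_{i+1}}2\Big).$$

Subtract and sum over the cycle. All values of $Q$ cancel. ∎

The following inequality bounds the right side of (5) for cycles of every length.

*Lemma 5* — Let $W(s)=s/2+\gamma\max\{1/2,e(s)\}$. For $0\le\alpha\le1$ and $s,s'\ge0$,

$$N\Big(\alpha,\frac{s+s'}2\Big)-N(\alpha,s)\le\frac\gamma2+W(s')-W(s).$$

PROOF : The function $e$ is convex and decreases from 1 to 0 on $[0,\infty)$. Also $1/e(s)-e(s)=2s$.

If $s'\ge s$, the left side is at most $(s'-s)/2$ and the right side is at least that number.

Let $s'<s$. The left side is nondecreasing in $\alpha$, so we may take $\alpha=1$. Put $\lambda=e(s')$, $\mu=e(s)$ and $\nu=e((s+s')/2)$. The claim becomes

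$$\nu-\mu\le\gamma\big[\tfrac12+\max\{\tfrac12,\lambda\}-\max\{\tfrac12,\mu\}\big].\qquad\dots(6)$$

Let $t=\mu/\lambda\in(0,1)$ and $\omega=\nu/\lambda$. The identity for $e$ gives

$$\frac1\omega-\frac{1+1/t}2=\lambda^2\Big(\omega-\frac{1+t}2\Big).$$

The last bracket is nonpositive because $e$ is convex. Since $\lambda\le1$, it follows that

$$\frac1\omega-\omega\ge\frac12\Big(\frac1t-t\Big).\qquad\dots(7)$$

Write $t=e(2m)$. The right side of (7) is $2m$, and the left side is decreasing in $\omega$. Hence $\omega\le e(m)$, and $\nu-\mu=\lambda(\omega-t)\le\gamma\lambda$. This proves (6) when $\mu\le1/2$.

For $\mu>1/2$, put $\omega_0=(3+8t)/10$. Expansion gives

$$\frac12\Big(\frac1t-t\Big)-\Big(\frac1{\omega_0}-\omega_0\Big)=\frac{3[1+(2t-1)^2(8t+19)]}{40t(3+8t)}>0 .$$

So (7) implies $\omega\le\omega_0$. Using $\gamma>1/5$ and $\lambda\le1$, we obtain

$$\nu-\mu\le\tfrac15\big(\tfrac32\lambda-\mu\big)\le\gamma\big(\tfrac12+\lambda-\mu\big),$$

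which is (6). ∎

*Lemma 6* — Let $Q_0(s,t)$ be affine in each of two scalar variables, and let $a,a'\in U$ and $b,b'\in V$. Suppose that the four functions

$$N(\alpha,s)+Q_0(s,t)-N(\beta,t),\qquad \alpha\in\{\alpha(a),\alpha(a')\},\ \ \beta\in\{\beta(b),\beta(b')\},\qquad\dots(8)$$

have saddle points on $s,t\ge0$ whose values have mixed difference $\Delta$. Then $\Gamma\ge|\Delta|/2$.

PROOF : By (3), $B_{22}$ has a positive diagonal entry. Let $s$ be the corresponding coordinate of $\xi$, multiplied by the square root of that entry. Define $t$ from $\zeta$ in the same way.

Add to $Q_0$ a large multiple of the sum of the other coordinates of $\xi$, and subtract a large multiple of the sum of the other coordinates of $\zeta$. The roots are Lipschitz functions. Hence the four saddle points, completed by zeros, remain saddle points with the same values.

Regularize this kernel to make it admissible, apply Lemma 1(iii), and let $\epsilon\downarrow0$. ∎

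**Theorem 3** (*Exact gap*) — *Under* (3),

$$\Gamma\le\gamma\,\frac{\alpha_++\beta_+}2 .$$

*Equality holds whenever $\alpha_-=\beta_-=0$ and $\alpha_+=\beta_+$. In particular, $\Gamma=\gamma\sqrt k$ for $U=V=\{0,1\}^k$ and identity matrices $B,C$.*

PROOF : Apply Lemma 1(i), (4) and Lemma 4. By homogeneity and Lemma 5, the first sum on the right of (5) is at most $q\gamma\alpha_+/2$, since the values of $W$ cancel around the cycle. (If $\alpha_+=0$, that sum is zero.) The second sum is at most $q\gamma\beta_+/2$. This proves the bound.

For equality we may scale so that $\alpha_+=\beta_+=1$, the case $\alpha_+=0$ being trivial. Let $m>0$ attain the maximum defining $\gamma$, and put $\sigma=2m/\sqrt{1+4m^2}$. Stationarity at $m$ reads

$$\frac{m}{\sqrt{1+m^2}}=2\sigma-1 .\qquad\dots(9)$$

Take

$$Q_0(s,t)=\sigma(t-s)+\frac{1-\sigma}m(s-m)(t-m).$$

By (9), the points in the following table satisfy the first order conditions for a saddle point of (8).

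| $(\alpha,\beta)$ | $(s,t)$ | $-\partial Q_0/\partial s$ | $\partial Q_0/\partial t$ | saddle value |
|---|---|---|---|---|
| $(0,0)$ | $(m,0)$ | $1$ | $\sigma$ | $m-\sigma m$ |
| $(1,1)$ | $(m,2m)$ | $2\sigma-1$ | $\sigma$ | $\sqrt{1+m^2}+\sigma m-\sqrt{1+4m^2}$ |
| $(0,1)$ | $(0,m)$ | $\sigma$ | $2\sigma-1$ | $\sigma m-\sqrt{1+m^2}$ |
| $(1,0)$ | $(2m,m)$ | $\sigma$ | $1$ | $\sqrt{1+4m^2}-\sigma m-m$ |

The mixed difference is $2\big(m+\sqrt{1+m^2}-\sqrt{1+4m^2}\big)=2\gamma$. Lemma 6 completes the proof. ∎

When the integer points lie far from the origin, the gap can be much smaller. It is then governed by the fourth roots of the quadratic forms.

**Theorem 4** (*Order of the gap*) — *Assume* (3), *and let*

$$D=\min\Big\{\frac{\alpha_+-\alpha_-}2,\ \frac{\beta_+-\beta_-}2,\ \kappa\big(\sqrt{\alpha_+}-\sqrt{\alpha_-}\big)\big(\sqrt{\beta_+}-\sqrt{\beta_-}\big)\Big\}.$$

*Then $D/48\le\Gamma\le D$. The constant $\kappa=2/(3\sqrt3)$ cannot be decreased: for $U=V=\{j,j+1\}$ and identity matrices $B,C$, we have $\Gamma\sim D\sim1/(6\sqrt3\,j)$ as $j\to\infty$.*

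PROOF : *Upper bound.* Since $0\le N_\alpha\le1$, the function $S(\alpha,\beta)-\alpha/2$ is Lipschitz in $\alpha$ with constant $1/2$. On $[\alpha_-,\alpha_+]$ it differs from its value at the midpoint by at most $(\alpha_+-\alpha_-)/4$. Lemma 1(ii) and (4) give the first term of $D$. The second is obtained in the same way.

For the third term, use (5) with a cycle of length two. Let $\bar\alpha$ and $\bar s$ be the means of $\alpha_1,\alpha_2>0$ and of $s_1,s_2$. The function $N$ is jointly convex, and

$$N_{\alpha\alpha}=s^2(\alpha^2+s^2)^{-3/2}\le\kappa/\alpha .$$

Thus the first sum on the right of (5) is at most

$$N(\alpha_1,\bar s)+N(\alpha_2,\bar s)-2N(\bar\alpha,\bar s)\le\frac{\kappa(\alpha_1-\alpha_2)^2}{4\min\{\alpha_1,\alpha_2\}}.$$

The second sum has the corresponding bound. Exchanging $\beta_1$ and $\beta_2$ reverses the sign of the left side of (5), so we have bounded its absolute value.

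Now regard $S$ as a function of $(\sqrt\alpha,\sqrt\beta)$. Over a square of side $\delta$ on which both coordinates are at least $\epsilon>0$, its mixed difference has absolute value at most

$$2\kappa\delta^2\big(1+\delta/(2\epsilon)\big)^2 .$$

Mixed differences add when a rectangle is subdivided. Subdividing into squares and letting $\delta\to0$, we find that the absolute mixed difference is at most $2\kappa$ times the area. This holds first for rectangles with rational sides in the open quadrant, and then for all rectangles by continuity.

Apply this to rectangles with one corner at the centre of $[\sqrt{\alpha_-},\sqrt{\alpha_+}]\times[\sqrt{\beta_-},\sqrt{\beta_+}]$. On this set, $S$ is within $\kappa/2$ times the total area of a function of $\alpha$ plus a function of $\beta$. Lemma 1(ii) gives the third term of $D$.

*A family of kernels.* For $0<\sigma<1$ and $c>0$, take

$$Q_0(s,t)=\sigma(t-s)+c\,[s-\alpha_-\tau(\sigma)]\,[t-\beta_-\tau(\sigma)].$$

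The point $s=\alpha\tau(\theta)$, $t=\beta\tau(\omega)$ is a saddle point of $N(\alpha,s)+Q_0-N(\beta,t)$ whenever $\theta,\omega\in(0,1)$ solve

$$\omega=\sigma+c[\alpha\tau(\theta)-\alpha_-\tau(\sigma)],\qquad\theta=\sigma-c[\beta\tau(\omega)-\beta_-\tau(\sigma)].\qquad\dots(10)$$

The Jacobian of this system is nonsingular, so a solution depends smoothly on $(\alpha,\beta)$ locally. For $\alpha,\beta>0$, the saddle value $Z(\alpha,\beta)$ satisfies $Z_\alpha=\sqrt{1-\theta^2}$. Differentiating (10) in $\beta$ gives

$$Z_{\alpha\beta}=\frac{c\,\tau(\theta)\tau(\omega)}{1+c^2\alpha\beta\,\tau'(\theta)\tau'(\omega)}.\qquad\dots(11)$$

*Lower bound.* We may assume $D>0$. Exchanging the two sides replaces $M$ by $-M^T$ and preserves the gap, so we may also assume $\alpha_+\le\beta_+$. Put

$$E=\max\{\beta_+-\beta_-,\sqrt{\alpha_+\beta_+}\},\qquad\sigma=\tfrac12,\qquad c=\frac1{8E}.$$

On $J=[0.4,0.6]$ we have $\tau^2\ge4/21$ and $0<\tau'<2$. Also $\tau(\sigma)<0.6$.

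Let $(\alpha,\beta)\in[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]$ and $\theta\in J$. The first equation of (10) gives $|\omega-\sigma|\le0.8c\alpha_+\le0.1$. The right side of the second equation then differs from $\sigma$ by at most

$$1.6c^2\alpha_+\beta_++0.6c(\beta_+-\beta_-)\le0.025+0.075=0.1 .$$

The composite map therefore sends $J$ into itself. Its Lipschitz constant is at most $4c^2\alpha_+\beta_+\le1/16$. Thus (10) has a unique solution in $J\times J$ throughout the rectangle, and (11) gives

$$Z_{\alpha\beta}\ge\tfrac4{21}\cdot\tfrac{16}{17}\,c>c/6 .$$

Integrating over the rectangle and using Lemma 6, we obtain

$$\Gamma\ge\frac{(\alpha_+-\alpha_-)(\beta_+-\beta_-)}{96E}\ge\frac D{48}.$$

The last step uses $(\alpha_+-\alpha_-)/\sqrt{\alpha_+}\ge\sqrt{\alpha_+}-\sqrt{\alpha_-}$, the same inequality for $\beta$, and $\kappa<1/2$.

*Sharpness of $\kappa$.* Take $\alpha_-=\beta_-=1$, $\sigma=\sqrt{2/3}$ and $c=1/(3\sqrt3)$. Then $\tau(\sigma)=\sqrt2$ and $\tau'(\sigma)=3\sqrt3$. At $\alpha=\beta=1$, system (10) has the solution $\theta=\omega=\sigma$, and (11) equals $\kappa/2$. The mixed difference of $Z$ over $[1,1+1/j]^2$ is therefore $(\kappa/2+o(1))j^{-2}$.

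Scaling by $j$ and using Lemma 6 gives $\Gamma\ge(\kappa+o(1))/(4j)$ for $U=V=\{j,j+1\}$. For these sets $D\sim\kappa/(4j)$. ∎

*Remark* : Both (3) and separability on both sides are needed in Theorem 3. Let $U=V=\{0,1\}$, with one continuous variable on each side.

(a) Let the roots be $|a-\xi|$ and $|b-\zeta|$, and let $K=2(\xi-\frac12)(\zeta-\frac12)$. Then $(\xi,\zeta)=(a,b)$ is a saddle point of $L_{ab}$, and the gap is 1.

(b) Let $B=C=I$ and $K=-a/2+3b/2-\sqrt{1-\epsilon^2}\,b\,\xi$, where $0<\epsilon<1/2$. This kernel is separable in $x^1$ only, and Lemma 2 still applies. We get $M(0,0)=0$, $M(0,1)=M(1,0)=1/2$ and $M(1,1)=\epsilon$. The gap is $1/2-\epsilon$.

## 5. SELF DUALITY

Let $U=V$, $B=C$ and $K(x,y)=-K(y,x)$. The substitution $(x,y,w,p)=(v,u,z,r)$ turns the constraints of (ED) into those of (EP), and turns $-G$ into $F$. So (EP) is self dual. For an admissible kernel, $M$ is skew symmetric and $g=-h\le0$. In [1, Theorem 4], self duality and symmetric duality together give the optimal value zero. The next theorem gives the exact range of that conclusion in the present model.

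**Theorem 5** (*Self duality*) — *Let $U=V$ and $B=C$. The optimal value of (EP) is zero for all skew symmetric admissible kernels in all extensions if and only if $U$ has at most two classes. If* (3) *holds, every such kernel satisfies $-\gamma\alpha_+/2\le g\le0$, whatever the number of classes.*

PROOF : By (H1), a mixed difference of $M$ depends only on the classes of its rows and columns. It vanishes if the two rows, or the two columns, are in the same class. With at most two classes, every other mixed difference equals

$$\pm[M(a,a)+M(a',a')-M(a,a')-M(a',a)],$$

which is zero by skew symmetry. (For this property of symmetric $2\times2$ zero-sum games, see Duersch *et al.* [7].) Hence $M$ is a function of $a$ plus a function of $b$, and $g=h=0$.

With at least three classes, divide the classes into three nonempty groups, numbered modulo 3. Let $A_{ab}$ be $0$, $1$ or $-1$ according as the group number of $a$ minus that of $b$ is $0$, $1$ or $-1$. Then $A$ is skew symmetric and has $-1$ in every row.

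In the proof of Theorem 1 take $H'=H$. By (1) and (2), the kernel changes sign when $(a,\xi,\lambda,\pi',\rho')$ is exchanged with $(b,\zeta,\mu,\pi,\rho)$. It is thus skew symmetric and admissible, and $g=-\epsilon<0$.

The final bound follows from Theorem 3, since $h-g=-2g$. ∎

*Remark* : With a Euclidean norm under the root, the set $U=\{0,1,2\}$ already admits, in an extension, a self dual program of negative value. The constant $\gamma$ is best possible over all admissible kernels by Theorem 3. We do not claim that it remains so for skew symmetric kernels.
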